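\documentclass{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\one}{{\bf 1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\fin}{\hfill$\blacksquare$}
\begin{document}
\title{\bf Arbitrary Period Sequences and Undecidability for a Neuronal Recurrence Equation with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the neuronal recurrence equation with unbounded memory
$x(n)=\one[\theta-\sum_{j=1}^{n}w_jx(n-j)]$. We construct fixed nonnegative rational weights which, from some index on, are a shuffle of $Q$ geometric sequences of ratios $1/2$ and $1/4$, where $Q$ is a power of two. For every sequence $\sigma_1,\sigma_2,\dots$ of positive integers, an arbitrarily small real change of one weight makes the orbit from rest have period exactly $4Q\sigma_i$ on the $i$-th of a sequence of adjacent threshold intervals. A rational change suffices when $\sigma$ is computable. In particular, the threshold can drive an infinite cascade of exact period halvings. At the limit threshold, it is undecidable whether a given rational change leads to an eventually periodic orbit, and the transients have no computable bound. With the initial word as input, undecidability also holds for fixed positive weights that are a finite linear combination of real decaying exponentials with algebraic parameters. Three exponentials suffice if finitely many weights may be chosen freely.
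\end{abstract}

\section{Introduction}

In the model of Caianiello and De Luca \cite{CL}, an isolated neuron decides whether to fire by comparing a weighted sum of its own past states with a threshold. We consider the version with unbounded memory, with the sign convention of Cosnard and Goles \cite{CG}:
\begin{equation}\label{eq:main}
x(n)=\one\Bigl[\theta-\sum_{j=1}^{n}w_j\,x(n-j)\Bigr].
\end{equation}
Here:
\begin{itemize}
\item $x(n)\in\{0,1\}$ tells whether the neuron fires at time $n$.
\item The real numbers $w_j$ are the weights, and $\theta$ is the threshold. A positive weight is inhibitory.
\item $\one[u]$ is $1$ for $u\ge0$ and $0$ otherwise. We call its argument the {\it potential}.
\item A finite {\it initial word} $x(0)\dots x(n_0-1)$ is prescribed, and (\ref{eq:main}) holds for $n\ge n_0$. If $n_0=0$, the sequence is generated {\it from rest}.
\end{itemize}
The sequence is {\it eventually periodic} if there is $p\ge1$ such that $x(n+p)=x(n)$ from some index on. The least such $p$ is its {\it period}, and the least such index is its {\it transient length}.

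Ndoundam \cite{Nd} studied how small changes of the parameters affect these two quantities when the memory is bounded. He built a finite chain of equations, each a perturbation of the preceding one, along which the period is repeatedly replaced by a divisor. The last equation reaches a fixed point after a transient that is superpolynomial in the memory length. The earlier bifurcation theory that he recalls concerns geometric weights. For these, with unbounded memory, the rotation number is a devil's staircase in $\theta$ \cite{CG}.

Suppose now that the weights are made of several geometric sequences. The neuron is still a finite-dimensional stable linear filter followed by one threshold, and it still forgets its past exponentially fast. The two themes of \cite{Nd} then lead to two questions. Which successions of periods can the threshold produce? How long can convergence take? We obtain the following answers.
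\begin{itemize}
\item Up to one fixed factor, {\it every} sequence of positive integers is a succession of periods of the orbit from rest (Theorem \ref{th:bif}). All these diagrams occur arbitrarily close to one inhibitory neuron with rational weights, built from the ratios $1/2$ and $1/4$. One real weight selects the diagram, and the threshold runs through it.
\item In the same family, at one exact value of the threshold, eventual periodicity is undecidable and transients have no computable bound. If finitely many excitatory weights are allowed, the same holds for convergence to the null fixed point from a fixed initial word (Theorem \ref{th:und}).
\item With the initial word as input, eventual periodicity is undecidable for a fixed neuron whose weights are $w_j=\sum_{i=1}^d c_ib_i^j$, with real algebraic $c_i$ and $0<b_i<1$. Three exponentials suffice if finitely many weights are exempt from the formula (Theorem \ref{th:real}).
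\end{itemize}

Our technique starts from an idea of \cite{Nd}: when the main part of the potential is exactly zero, a very small term decides the next state. Our small terms are the traces of old spikes. Two traces that fade at different rates cross at a time which depends on the interval between the two spikes. The neuron can therefore reproduce this interval, lengthen it or shorten it, and so use it as a counter.

Section 2 recalls earlier work, and Section 3 reduces a network to one neuron. The main equation is built in Section 4 and analysed in Section 5. Section 6 treats real exponentials, and Section 7 concludes. All proofs are in the Appendix.

\section{Previous Results}

{\bf One geometric sequence.} With $w_j=b^{j-1}$ and $0<b<1$, Equation (\ref{eq:main}) is the model of Nagumo and Sato \cite{NS}, whose bifurcations were described in \cite{CG}. Its dynamics reduces to a contracted rotation. Laurent and Nogueira \cite{LN} proved that a contracted rotation with algebraic parameters has a rational rotation number. For networks of leaky spiking neurons, Cessac \cite{Ce} showed that the asymptotic dynamics is generically periodic.

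\medskip\noindent
{\bf Bounded memory.} Every orbit is then eventually periodic, and varying $\theta$ causes only finitely many bifurcations. Cosnard, Tchuente and Tindo \cite{CTT} obtained long cycles by shuffling independent sequences, and the long transients of \cite{NT,Nd} rest on this operation. Magen, Joshi and Vardi \cite{MJV} used Sidon sets to evaluate a threshold circuit with one neuron whose memory grows with the circuit. Section 3 uses a periodic version of their layout.

\medskip\noindent
{\bf Universal systems.} Turing machines can be simulated by networks with saturated linear units \cite{SS91,Si} and by piecewise affine maps of the plane \cite{KCG}. Siegelmann and Sontag \cite{SS94} also read an infinite word from a real weight. These constructions recover stored digits by expanding a real variable. Contractions whose pieces have different linear parts can hide an expansion in the ratios of their coordinates \cite{KR}. In (\ref{eq:main}), by contrast, the same stable filter is applied at every step, and only one bit is fed back.

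Encoding counters by comparisons between clocks is a known source of undecidability for extensions of timed automata \cite{AD,HKPV}, and Maass \cite{Ma} stored data in the timing of oscillators made of spiking neurons. We borrow from both. We also use the following classical result, in which a {\it counter program} is a finite program that can increment its counters, decrement them and test them for zero.

\begin{lemma}[Minsky \cite{Mi}]\label{l:minsky}
Every Turing machine can be simulated by a counter program. There is a program with two counters for which halting, given the initial values of the counters, is undecidable.
\end{lemma}

The next observation is elementary. It shows that neither of the ratios $1/2$ and $1/4$ would suffice alone for Theorem \ref{th:und}.

\begin{proposition}\label{p:one}
Suppose that $\theta$ and the weights are rational and that $w_{j+Q}=w_j/m$ for all large $j$, where $Q\ge1$ and $m\ge2$ are integers. Then every initial word generates an eventually periodic sequence.
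\end{proposition}

\section{Preliminaries}

\begin{definition}
A {\rm network} has neurons $1,\dots,R$, with $R\ge5$, which are updated in this order during each {\rm frame} $t=0,1,2,\dots$ by
\begin{equation}\label{eq:net}
y_r(t)=\one\Bigl[\theta-\sum_{s\ne r}\sum_{l=0}^{t}k_{rs}(l)\,y_s(t-l)\Bigr].
\end{equation}
We require $0\le\theta<2$, $k_{rs}(l)\ge0$, and $k_{rs}(0)=0$ for $s>r$. Neurons $1,\dots,4$ receive no input. They are always equal to $1$ and are called {\rm markers}.
\end{definition}
In particular, the weight $k_{r1}(0)$ acts on neuron $r$ as a constant inhibition.

\begin{notation}
We put $p_r=4^{r-1}-1$ and $Q=4^R$. A {\rm difference} is a residue $p_r-p_s$ modulo $Q$ with $r\ne s$.
\end{notation}

\begin{lemma}\label{l:sidon}
If $p_{r_1}+p_{r_2}+p_{r_3}\equiv p_{s_1}+p_{s_2}+p_{s_3}\pmod Q$, then the two triples of indices agree up to order. In particular, the differences are nonzero and pairwise distinct.
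\end{lemma}

We can therefore attach to a network the weights
\begin{equation}\label{eq:w}
w_j=\begin{cases}
k_{rs}(l)&\text{if $j=lQ+p_r-p_s$ with $r\ne s$,}\\
2&\text{if $j<Q$ and $j$ is not a difference,}\\
0&\text{otherwise}
\end{cases}\qquad(j\ge1).
\end{equation}
The {\it shuffle} of an array $y$ is the sequence defined by $x(Qt+p_r)=y_r(t)$, with $x(n)=0$ at all other times.

\begin{lemma}\label{l:shuffle}
Let $y$ be any binary array whose markers are always $1$, and let $x$ be its shuffle. With the weights (\ref{eq:w}):
\begin{itemize}
\item[(a)] the potential of (\ref{eq:main}) at time $Qt+p_r$ equals the potential of neuron $r$ at frame $t$ in (\ref{eq:net});
\item[(b)] at all other times, the potential of (\ref{eq:main}) is at most $\theta-2$;
\item[(c)] $x$ is eventually periodic if and only if $y$ is, and its period is then $Q$ times the period of $y$.
\end{itemize}
In particular, (\ref{eq:main}) generates from rest the shuffle of the solution of (\ref{eq:net}).
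\end{lemma}

A {\it controller} is a finite automaton which, in each frame, reads some neurons called {\it probes}, changes its state and writes some bits called {\it tracks}. The probes are placed just after the markers, and they may depend on the tracks of earlier frames.

\begin{lemma}\label{l:nor}
Every controller can be realized by finitely many neurons of a network, whose incoming weights lie in $\{0,2\}$ and vanish for $l\ge2$. The tracks are among these neurons. The values of these neurons in a frame are determined by the probes in that frame and the state of the controller at its beginning.
\end{lemma}

\section{Construction of the neuronal recurrence equation}

We describe one network with two parameters, $\theta=1+\varepsilon$ and $\mu$, where $0\le\varepsilon<4^{-3}$ and $0\le\mu\le1$. Its controller does not depend on them.

\subsection{The probes}

The controller writes the following tracks:
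\begin{itemize}
\item a track $S$, equal to $1$ in frame $0$ only;
\item two tracks whose sum is denoted by $z(t)\in\{0,1,2\}$;
\item a track $H$, which reports halting;
\item for each of finitely many counters, two tracks $A,B$ and their complements $\bar A,\bar B$.
\end{itemize}
The probes are
\begin{align}
{\rm alarm}(t)&=\one\Bigl[\theta-1-\sum_{l=1}^t4^{-l-2}S(t-l)\Bigr],\label{eq:alarm}\\
{\rm reader}(t)&=\one\Bigl[\theta-(1-\mu)-\sum_{l=1}^t2^{-l}z(t-l)\Bigr],\label{eq:reader}\\
\pi_{AB}(t)&=\one\Bigl[\theta-\sum_{l=1}^t2^{-l}\bar A(t-l)-\frac38\sum_{l=1}^t4^{-l}B(t-l)\Bigr].\label{eq:pi}
\end{align}
Each counter has a probe $\pi_{AB}$ and the symmetric probe $\pi_{BA}$.

\begin{notation}
$T$ is the first frame $t\ge1$ with ${\rm alarm}(t)=1$. Thus $T=\infty$ if $\varepsilon=0$. Otherwise $T\ge2$ and
\begin{equation}\label{eq:T}
4^{-T-2}\le\varepsilon<4^{-T-1}.
\end{equation}
\end{notation}

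A track is {\it sparse} if it has no $1$ before frame $3$ and its ones are at least three frames apart.

\begin{lemma}\label{l:probe}
Suppose that $A$ and $B$ are sparse before frame $t$, and that their last ones before $t$ occur at frames $t-a$ and $t-a'$ respectively.
If $a\le2a'+1$, then $\pi_{AB}(t)=1$. If $a\ge2a'+2$ and $a'<T$, then $\pi_{AB}(t)=0$.
\end{lemma}
We say that $\pi_{AB}$ {\it answers correctly} when it equals $1$ exactly if $a\le2a'+1$.

\subsection{The counters}

A $1$ on $A$ or $B$ is a {\it tick}. A counter of value $0$ is silent, and the controller remembers which counters are silent. Initially all of them are. A counter of value $v\ge1$ is {\it running}: it ticks alternately on $A$ and $B$, and its last two ticks are $v+1$ frames apart.

After a tick on $B$ the controller watches $\pi_{AB}$, and after a tick on $A$ it watches $\pi_{BA}$. The first subsequent $1$ of the watched probe is the {\it signal}. Here $a=a'+v+1$, so a probe that answers correctly gives the signal $v$ frames after the tick. By default, the controller ticks one frame after the signal, which preserves the value.

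Instructions are issued one at a time, each in the frame after the preceding one is completed.
\begin{itemize}
\item A {\it zero test} takes one frame. So does {\it clear}, which silences the counter.
\item An {\it increment} of a silent counter, issued at frame $t$, produces a tick on $A$ at frame $t+3$ and is completed by a tick on $B$ at frame $t+5$.
\item On a running counter, {\it increment}, {\it wait} and {\it decrement} take effect at the next signal. They are completed by a tick placed respectively $2$, $1$ and $0$ frames after it. There is one exception: if the signal immediately follows a tick, so that $v=1$, a decrement is completed by silencing the counter.
\end{itemize}

\subsection{Reading the weight $\mu$}

The following fixed routine uses two counters $X$ and $Y$. It is entered with $Y=0$ and with a value $X\ge3$ whose leading ternary digit is $1$.
\begin{enumerate}
\item Replace $X$ by $\lfloor X/3\rfloor$, using only $X$ and $Y$ and ending with $Y=0$. Keep the remainder $\rho$ in the finite state.
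\item Execute {\it wait} on $X$, and write $z=\rho$ in the frame of the completing tick. This frame is a {\it checkpoint}.
\item Idle for three frames, and test whether $X=1$, using only $X$. If it is not, go to step 1. Otherwise return the current value of the reader.
\end{enumerate}
Outside the checkpoints, $z=0$.

\begin{lemma}\label{l:count}
As long as the watched probes answer correctly, the instructions have their usual effect on the values, and the tracks $A,B$ of every counter are sparse. The number of frames from a checkpoint with $X=q$ to the reading is then a computable function $N(q)$ of $q$ alone, and
\[
N(1)\ge3,\qquad N(3q+\rho)\ge N(q)+3\quad(\rho=0,1,2).
\]
\end{lemma}

For a binary stream $\delta=\delta_1\delta_2\dots$, put $q_0=1$, $q_{i+1}=3q_i+2\delta_{i+1}$, and
\begin{equation}\label{eq:mu}
\mu(\delta)=\sum_{i\ge0}2\delta_{i+1}\,2^{-N(q_i)}\ \in\ [0,2/7].
\end{equation}
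The controller keeps $q_i$ in a further counter. To obtain $\delta_{i+1}$, it calls the routine with $X=3q_i+1$. It then uses the returned bit to compute $q_{i+1}$.

\subsection{The program}

Let $M_0,M_1,\dots$ be an effective list of the Turing machines that start on a blank work tape, may request the successive bits of a stream, and may print positive integers. By Lemma \ref{l:minsky}, one counter program can do the following.
\begin{itemize}
\item It reads a prefix $0^m1^{\nu+1}0$ of $\delta$ and then simulates $M_\nu$ on the rest of $\delta$. After each simulated step, it increments a counter $C$ that has no other use.
\item It has two {\it display} counters, one of which is {\it selected}. When $M_\nu$ prints $\sigma$, the program clears the other display, raises it to $2\sigma-1$, and then selects it.
\item If $M_\nu$ halts, the program clears all counters and stays in one state, in which $H=1$. Before that, $H=0$.
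\end{itemize}
The controller runs this program and ignores the alarm in frame $0$. At frame $T$ it abandons the program for good and silences all counters except the selected display, which continues by the default rule.

\begin{notation}
${\cal E}(\mu,\theta)$ denotes Equation (\ref{eq:main}) with the weights (\ref{eq:w}) of this network.
\end{notation}
Only one weight depends on $\mu$. It is $w_{j_0}=1-\mu$, from the first marker to the reader. The others are fixed nonnegative rational numbers. By (\ref{eq:alarm})--(\ref{eq:pi}) and Lemma \ref{l:nor},
\begin{equation}\label{eq:geo}
w_{j+Q}=\lambda_jw_j\quad(j\ge2Q),\qquad \lambda_j\in\{1/2,1/4\}\text{ depending only on $j$ modulo $Q$.}
\end{equation}

\section{Dynamical behavior of the neuronal recurrence equation}

Fix a stream $\delta$ and take $\mu=\mu(\delta)$. The {\it ideal run} is the run of the controller in which the alarm never sounds, all watched probes answer correctly, and the $i$-th call of the routine returns $\delta_i$. It does not depend on $\theta$.

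\subsection{Transient Phase}

Until the alarm, $\varepsilon$ is too small to change any answer that the controller uses.

\begin{lemma}\label{l:trans}
The controller follows the ideal run in all frames $t<T$.
\end{lemma}

\subsection{Cyclic Phase}

After the alarm, only one counter keeps ticking, and it sets the period.

\begin{lemma}\label{l:cycle}
Suppose that $T<\infty$ and that, at the end of frame $T-1$ of the ideal run, the selected display has the value $2\sigma-1$ with $\sigma\ge1$. Then ${\cal E}(\mu,\theta)$ generates from rest an eventually periodic sequence of period $4Q\sigma$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{th:bif}
The family ${\cal E}(\mu,\theta)$ has nonnegative weights satisfying (\ref{eq:geo}), where $Q$ is a fixed power of two. All its weights are fixed rational numbers, except $w_{j_0}=1-\mu$.

For every sequence $\sigma_1,\sigma_2,\dots$ of positive integers and every $\eta>0$, there are a real number $\mu\in(0,\eta)$ and rational numbers
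\[
1+\eta>\theta_1>\theta_2>\cdots,\qquad\lim_{i\to\infty}\theta_i=1,
\]
such that, whenever $\theta_{i+1}\le\theta<\theta_i$, the sequence generated from rest by ${\cal E}(\mu,\theta)$ is eventually periodic with period exactly $4Q\sigma_i$. If $(\sigma_i)$ is computable, then $\mu$ can be taken rational.
\end{theorem}

The choice $\sigma_i=2^i$ gives period halving in the literal sense.

\begin{corollary}
There are fixed nonnegative rational weights satisfying (\ref{eq:geo}) for which the period of the orbit from rest is a power of two for all $\theta\in(1,\theta_1)$. As $\theta$ increases through this interval, the period is divided by exactly $2$ at each of the infinitely many points $\theta_i$, $i\ge2$, and it changes nowhere else.
\end{corollary}

At $\theta=1$ the computation is never interrupted. Below, ``$M_\nu$ halts'' refers to the stream $000\dots$.

\begin{theorem}\label{th:und}
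There is a computable sequence of rational numbers $\mu_\nu\in(0,1)$ with the following properties.
\begin{itemize}
\item[(a)] ${\cal E}(\mu_\nu,1)$ generates from rest an eventually periodic sequence if and only if $M_\nu$ halts.
\item[(b)] One can add integers, some of them negative, to finitely many weights, and choose an initial word, all independently of $\nu$, so that the sequence generated with $\theta=-11$ is eventually zero if and only if $M_\nu$ halts.
\end{itemize}
In both cases the stated convergence is undecidable, and no computable function of $\nu$ bounds the transient lengths of the convergent sequences.
\end{theorem}

\begin{remark}
{\rm As in \cite{Nd}, the diagram follows one initial condition. For arbitrary $(\sigma_i)$ this cannot be avoided, whatever the absolutely summable weights. Take $\sigma=1,2,1,2,\dots$. There are finitely many cycles of length $4Q$, so one of them is reached at thresholds $\theta'<\theta''$ in two different intervals. Along this cycle, the limiting weighted sums are at most $\theta'$ at the ones and at least $\theta''$ at the zeros. A long piece of the cycle, used as initial word, therefore continues periodically for any given $\theta\in(\theta',\theta'')$. This includes thresholds at which the period from rest is $8Q$.}
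\end{remark}

\section{Weights given by real exponentials}

The weights (\ref{eq:geo}) depend on $j$ modulo $Q$, which lets each probe see only the tracks that it needs. If the weights are a combination of real exponentials, every spike enters every trace. We shall hide the spikes of the controller by means of the identity $1+\varphi=\varphi^2$, where $\varphi=(1+\sqrt5)/2$. The only unbounded register will be the time itself, with a multiplicative coding in the manner of Minsky \cite{Mi} and Conway \cite{Co}.

\begin{lemma}\label{l:mult}
There is a finite automaton which sees an integer $s$ modulo $6$ and, at each step, replaces it by the integer $3s/2$, replaces it by the integer $4s/3$, or stops, with the following property. From $s_0=2^n$, where $n=2^{m_1}3^{m_2}7^{m_3}$, it makes at least one move, and it stops if and only if the two-counter program of Lemma \ref{l:minsky} halts on $(m_1,m_2)$.
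\end{lemma}

Let $s_0<s_1<\cdots$ be the successive values, with $s_0\ge4$. Group the frames into {\it blocks} $\tau=0,1,\dots$ of $D=84$ frames. The controller now makes one step per block. It keeps $\tau$ modulo $6$, reads a bit $v(\tau)$, and writes two bits $\chi_3(\tau)$ and $\chi_4(\tau)$. If $\chi_\alpha(\tau)=1$, we speak of a {\it push} of type $\alpha$.

In the {\it intended run}, $v(\tau)=1$ exactly for $\tau=s_1,s_2,\dots$. In block $s_i$, the controller makes one step of the automaton and a push of the type $\alpha$ for which $s_{i+1}=\alpha s_i/(\alpha-1)$. If the automaton stops at $s_i$, the controller makes a push of type $3$ in every block from $s_i$ on. There are no other pushes. Put $\beta=\varphi^{-7}$ and
\begin{equation}\label{eq:E}
E(\tau)=\beta^\tau-\frac12\sum_{\alpha=3,4}\ \sum_{s<\tau}\chi_\alpha(s)\,\beta^{\alpha(\tau-s)}.
\end{equation}

\begin{lemma}\label{l:E}
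In the intended run, let $\tau>s_0$, let the last push before $\tau$ be of type $\alpha$ in block $s$, and put $\Lambda=\beta^{\alpha(\tau-s)}$. Then $\Lambda\ge\beta^\tau$. Moreover, $E(\tau)\ge\Lambda/4$ if $v(\tau)=1$, and $E(\tau)\le-\Lambda/4$ if $v(\tau)=0$.
\end{lemma}

It remains to make $E(\tau)$ appear as a potential. With $g(Z)=1+Z-Z^2$, put
\[
P=g(Z^{12})g(Z^4)g(Z^3),\qquad P_3=g(Z^{12})g(Z^3),\qquad P_4=g(Z^{12})g(Z^4).
\]
The exponents $12i+4j+3l$ with $i,j,l\in\{0,1,2\}$ are distinct. Hence $P$, which has degree $38$, has coefficients in $\{0,1,-1\}$, and $P_3$ and $P_4$ are obtained from it by deleting terms. A neuron {\it carries} a bit $v$ with one of these patterns in a block if its value in frame $e$ of the block is $v$, $1-v$ or $0$, according as the coefficient of $Z^e$ is $1$, $-1$ or $0$.

\begin{lemma}\label{l:neutral}
There are a network with $\theta=1$ and finitely many nonzero weights, and a rational $K>0$, such that each intended run has an array $y$ with the following properties.
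\begin{itemize}
\item[(a)] In every block, neuron $5$ carries $v(\tau)$ with pattern $P$, one neuron carries $1-\chi_3(\tau)$ with pattern $P_3$, and one carries $\chi_4(\tau)$ with pattern $P_4$. Every other neuron repeats a fixed word of length $D$, or carries a bit with pattern $P$ in every block, or is the complement of neuron $5$. Blocks $0,\dots,s_0$ are computable from $s_0$.
\item[(b)] After block $s_0$, every potential has absolute value at least $K/2$ and the sign that produces $y$, except that of neuron $5$ in the first frame of a block. The latter is a constant $\omega$, which can be prescribed in $[0,1/2]$. One weight is a rational number minus $\omega$, and the others are fixed rational numbers.
\item[(c)] The blocks strictly between two consecutive pushes repeat every six blocks. So do the blocks after the one in which the automaton stops.
\end{itemize}
\end{lemma}

\begin{theorem}\label{th:real}
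There are fixed positive weights of each of the following two forms for which, with $\theta=1$, it is undecidable whether a given initial word generates an eventually periodic sequence:
\begin{itemize}
\item[(a)] $w_j=c_1b^j+c_3b^{3j}+c_4b^{4j}$ for all but finitely many $j$, with $c_1,c_3,c_4>0$ and $0<b<1$;
\item[(b)] $w_j=\sum_{i=1}^dc_ib_i^j$ for all $j\ge1$, with $0<b_i<1$ and coefficients $c_i$ of either sign.
\end{itemize}
All weights, coefficients and ratios are real algebraic numbers.
\end{theorem}

\begin{remark}
{\rm In case (b), the traces $\xi_i(n)=\sum_{j=1}^nb_i^jx(n-j)$ evolve by the map
\[
\xi_i\ \longmapsto\ b_i\Bigl(\xi_i+\one\Bigl[1-\sum_{l=1}^dc_l\xi_l\Bigr]\Bigr)\qquad(1\le i\le d).
\]
It has two affine pieces, which share one diagonal contracting linear part. For this fixed map, it is therefore undecidable whether a given algebraic point has an eventually periodic itinerary.}
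\end{remark}

\section{Conclusion}

The orderly bifurcation structure of a neuron with one geometric memory does not extend to several. With the ratios $1/2$ and $1/4$, a single two-parameter family contains every succession of periods from rest, up to a fixed factor, and its convergence time has no computable bound. The factor $4Q$ is very large, and we have not tried to reduce it. The undecidability results rely on exact parameter values, and we claim no tolerance to noise. We do not know whether two exponentials suffice in Theorem \ref{th:real}(a), or which successions of periods are possible for the weights of Theorem \ref{th:real}(b).

\section*{Appendix}

\pf{Proposition \ref{p:one}}
Put $W(n)=\sum_jw_jx(n-j)$, with $x=0$ at negative times. By hypothesis, $W(n)-W(n-Q)/m$ is a fixed rational linear form in $x(n-1),\dots,x(n-k)$, for some $k$. Let $q$ be a common denominator of its coefficients and of $\theta$, and put $J(n)=\lceil qW(n)\rceil$. Then $J(n)$ equals $\lceil J(n-Q)/m\rceil$ plus $q$ times this form. After the initial word, $x(n)=1$ if and only if $J(n)\le q\theta$. Since $J$ is bounded, the last $Q$ values of $J$ and the last $k$ values of $x$ form the state of a finite deterministic system.\fin

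\pf{Lemma \ref{l:sidon}}
Both sums lie in $[0,Q)$, so they are equal. After adding $3$, each is a sum of three powers of $4$, and its digits in base $4$ give the multiplicities of the indices. Adding $p_1=0$ to both sides gives the same property for sums of two terms, and hence the last assertion.\fin

\pf{Lemma \ref{l:shuffle}}
(a) The lag from $Q(t-l)+p_s$ to $Qt+p_r$ is $lQ+p_r-p_s$. Its weight is $k_{rs}(l)$ if $s\ne r$, and $0$ if $s=r$.

(b) Let $n$ be congruent to no $p_r$. All weights are nonnegative, so it suffices to find an earlier marker at a lag less than $Q$ that is not a difference. The only differences in $[1,14]$ are $3$ and $12$. Thus, if $n<p_3=15$, the marker at time $0$ will do unless $n=12$, and then the marker at time $3$ will do.

If $n>p_3$, each of the markers $1,2,3$ occurs in the preceding $Q-1$ steps. Suppose that all three lags are differences, say $n-p_i\equiv p_{r_i}-p_{s_i}$ for $i=1,2,3$. Then $s_1\ne r_1$, and $s_1\ne1$ because $n\not\equiv p_{r_1}$. For $i=2,3$, Lemma \ref{l:sidon} gives the equality of multisets
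\[
\{1,r_1,s_i\}=\{i,r_i,s_1\}.
\]
Hence $s_1=s_i$, and then $r_1=i$. This cannot hold for both $i=2$ and $i=3$.

(c) Let $x$ be eventually invariant under a shift by $p$. The markers are always $1$, so $p_1+p\equiv p_r$ and $p_2+p\equiv p_s$ for some $r,s$. Then $p_2+p_r\equiv p_1+p_s$, which forces $r=1$. So $Q$ divides $p$, and (c) follows.

The final assertion follows from (a) and (b) by induction on $n$.\fin

\pf{Lemma \ref{l:nor}}
Since $0\le\theta<2$, a neuron whose nonzero incoming weights equal $2$ computes the NOR of its inputs. Encode the states in binary, with the initial state encoded by zeros. Take a NOR circuit that computes the new state and the tracks from the old state and the probes, and list its gates in topological order. Its first gates read the state gates with delay $l=1$, and all other connections have $l=0$. Inserting double negations ensures that no gate reads itself.\fin

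\pf{Lemma \ref{l:probe}}
Since $\sum_{l=1}^t2^{-l}=1-2^{-t}$, the potential in (\ref{eq:pi}) is $\varepsilon+U-\frac38V$, where
\begin{equation}\label{eq:UV}
U=2^{-t}+\sum_{l=1}^t2^{-l}A(t-l),\qquad V=\sum_{l=1}^t4^{-l}B(t-l).
\end{equation}
The term $2^{-t}$ acts as an extra $1$ of $A$ in frame $0$. Sparseness gives
\[
2^{-a}\le U\le\tfrac87\,2^{-a},\qquad 4^{-a'}\le V\le\tfrac{64}{63}\,4^{-a'}.
\]
If $a\le2a'+1$, then $U-\frac38V\ge(\frac12-\frac8{21})4^{-a'}>0$. If $a\ge2a'+2$, then $U-\frac38V\le(\frac27-\frac38)4^{-a'}=-\frac5{56}4^{-a'}$. When $a'<T$, we have $\varepsilon<\frac1{16}4^{-a'}$, by (\ref{eq:T}) or because $\varepsilon=0$. Since $\frac1{16}<\frac5{56}$, the potential is then negative.\fin

\pf{Lemma \ref{l:count}}
The signal comes $v$ frames after a tick. The delays $2,1,0$ give gaps $v+2,v+1,v$, which represent the values $v+1,v,v-1$. A counter that has just been started has gap $2$, hence value $1$. All gaps of a running counter are at least $2$, so its ticks on one track are at least $4$ frames apart. A start is delayed by three frames. Hence the tracks are sparse.

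At a checkpoint, the routine is at a fixed line, $Y$ is silent, and $X$ has just ticked with value $q$. The rules treat a last tick on $A$ and on $B$ alike, and no other counter is addressed before the reading. So the remaining timing depends only on $q$, and it can be found by simulation. The two inequalities come from the idle frames of step 3.\fin

\pf{Lemma \ref{l:trans}}
We use induction on $t<T$. The alarm has not sounded. A watched probe has $a'\le t<T$, so it answers correctly by Lemmas \ref{l:probe} and \ref{l:count}.

Suppose that the call with $X=3q_i+1$ reads the reader at frame $t$, and put $N=N(q_i)\le t$. This call has written $z=1$ at frame $t-N$, and $z=2\delta_{h+1}$ at frame $t-N(q_h)$ for each $h<i$. The latter contributions cancel the first $i$ terms of (\ref{eq:mu}). The potential in (\ref{eq:reader}) is therefore
\[
\varepsilon+(2\delta_{i+1}-1)2^{-N}+r-r',
\]
where $r$ is the rest of the series (\ref{eq:mu}) and $r'$ is the contribution of earlier calls. Checkpoints are at least three frames apart, and $N(q_{h+1})\ge N(q_h)+3$. Hence both $r$ and $r'$ lie between $0$ and $2\cdot2^{-N}\sum_{h\ge1}8^{-h}=\frac272^{-N}$. Also $0\le\varepsilon<\frac142^{-N}$, because $N<T$. The potential thus has the sign of $2\delta_{i+1}-1$, and the call returns $\delta_{i+1}$.\fin

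\pf{Lemma \ref{l:cycle}}
By Lemma \ref{l:trans}, the selected display has made two ticks $2\sigma$ frames apart before frame $T$, so $2\sigma<T$. No instruction is pending on it. As long as it keeps this gap, both of its probes have $a\le4\sigma$, so that $a\ge2a'+2$ implies $a'<2\sigma<T$. By Lemma \ref{l:probe} and induction, both probes answer correctly and the gap is kept for ever. The tracks of this display have period exactly $4\sigma$. Its probes and the state of the controller eventually repeat every $4\sigma$ frames.

All other tracks are eventually constant. By (\ref{eq:alarm}), (\ref{eq:reader}) and (\ref{eq:UV}), the potentials of all other probes tend to $\varepsilon>0$ or to $\varepsilon+\mu>0$, so these probes are eventually $1$. By Lemma \ref{l:nor}, the whole network has period $4\sigma$. Lemma \ref{l:shuffle} gives the result.\fin

\pf{Theorem \ref{th:bif}}
The assertions about the weights were established in Section 4. Let $M_\nu$ be a machine that reads a stream $1^{\sigma_1}0\,1^{\sigma_2}0\cdots$ and prints $\sigma_1,\sigma_2,\dots$. Take
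\[
\delta=0^m1^{\nu+1}0\,1^{\sigma_1}0\,1^{\sigma_2}0\cdots,\qquad\mu=\mu(\delta).
\]
If $(\sigma_i)$ is computable, take instead a machine $M_\nu$ that prints it without reading, and $\delta=0^m1^{\nu+1}000\cdots$. The sum (\ref{eq:mu}) is then finite, so $\mu$ is rational. In both cases $0<\mu<8^{-m}$.

Let $t_1<t_2<\cdots$ be the frames of the ideal run in which the displays of $\sigma_1,\sigma_2,\dots$ are selected, and put $\theta_i=1+4^{-t_i-2}$. Since $t_1\ge m$, a large $m$ gives $\mu<\eta$ and $\theta_1<1+\min(\eta,4^{-3})$. By (\ref{eq:T}), the condition $\theta_{i+1}\le\theta<\theta_i$ means that $t_i<T\le t_{i+1}$. The display selected at the end of frame $T-1$ then has the value $2\sigma_i-1$, and Lemma \ref{l:cycle} applies.\fin

\pf{Theorem \ref{th:und}}
Put $\mu_\nu=\mu(1^{\nu+1}000\cdots)$. This rational number is computable from $\nu$ by Lemma \ref{l:count}. For $\theta=1$ we have $T=\infty$, so the controller follows the ideal run for ever.

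(a) If $M_\nu$ does not halt, the track $A$ of the counter $C$ has infinitely many ones with unbounded gaps, so the sequence is not eventually periodic. If $M_\nu$ halts, all tracks and the state of the controller become constant. The alarm stays $0$, and the potential of the reader tends to $\mu_\nu>0$. By (\ref{eq:UV}), every other probe has a potential $c\,2^{-t}-c'4^{-t}$ with $c\ge1$, which is eventually positive. So the network becomes constant, and $x$ has period $Q$.

(b) For each marker $i$ and each neuron $r\ne i$, consider the lag $j\in[1,Q-1]$ congruent to $p_r-p_i$. Subtract $4$ from $w_j$ if $r$ is a marker, and $3$ otherwise. Also add a weight $2$ from $H$ to marker $1$, with delay $l=1$. Take $\theta=-11$, and take as initial word the first $Q$ terms of the sequence in (a). They do not depend on $\nu$, because all probes equal $1$ in frame $0$.

We first show by induction that $x(n)=0$ whenever $n$ is congruent to no $p_r$. An earlier spike of neuron $s$ reaches such a time through a lowered weight only if $n\equiv p_s+p_r-p_i$, where necessarily $i\notin\{r,s\}$. By Lemma \ref{l:sidon}, $n$ determines $i$ and the unordered pair $\{r,s\}$. So there are at most two such spikes, and the potential is at most $-11+8<0$.

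While all markers are $1$, each neuron gains exactly $12$ from the lowered weights, which compensates for the change of threshold. The sequence is thus that of (a) until $H=1$. In the next frame, marker $1$ has potential $-1$ and becomes $0$. Every other neuron in that frame then has potential at most $-11+9<0$. From then on the last $Q-1$ terms are zero, and the potential is at most $-11$. If $M_\nu$ does not halt, the markers never vanish.

Finally, let $t^*$ be the first frame with $H=1$. It is at least the number of steps of $M_\nu$. In both cases the transient length is at least $Q(t^*-1)$. A computable bound on it would decide the halting problem.\fin

\pf{Lemma \ref{l:mult}}
Write $s=2^I3^J$. The residue of $s$ modulo $6$ tells whether $I=0$ and whether $J=0$. The two moves are
\[
F:(I,J)\mapsto(I-1,J+1),\qquad F':(I,J)\mapsto(I+2,J-1).
\]
From $(n,0)$, apply $F$ until $I=0$, counting the moves modulo $6$. The automaton reaches $(0,n)$ and knows $n$ modulo $6$. It therefore knows which of the counters $m_1,m_2$ are zero. If the simulated program has halted, it stops here.

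Let $h'$ divide $n$, and let $h\ge2h'$. A {\it round} consists of $h'$ moves $F'$, followed by $h-2h'$ repetitions of ``$F$, then $F'$''. It is legal when $J\ge h'$, and it adds $(h,-h')$ to $(I,J)$. Repeating rounds until $J=0$ leads to $(hn/h',0)$. The multipliers $h/h'=2,\ 3,\ 7/2,\ 7/3$ perform the increments and decrements of $m_1$ and $m_2$, and the multiplier $7$ leaves both unchanged.\fin

\pf{Lemma \ref{l:E}}
Call $s^+=\alpha s/(\alpha-1)$ the {\it due time} of a push of type $\alpha$ in block $s$. Then
\[
\beta^{\alpha(\tau-s)}=\beta^\tau\,\beta^{(\alpha-1)(\tau-s^+)}.
\]
If $v(\tau)=0$, the last push satisfies $\tau\le s^+-1$. This also holds after the automaton has stopped, since then $\tau=s+1$ and $s\ge4$. Hence $\beta^\tau\le\beta^2\Lambda$ and $E(\tau)\le(\beta^2-\frac12)\Lambda\le-\Lambda/4$.

If $v(\tau)=1$, then $\tau=s^+$ and $\Lambda=\beta^\tau$. The pushes before $\tau$ have distinct integer due times, all at most $\tau$. Hence $E(\tau)\ge\Lambda(1-\frac12\sum_{i\ge0}\beta^{2i})\ge\Lambda/4$.\fin

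\pf{Lemma \ref{l:neutral}}
Write $P[e]$ for the coefficient of $Z^e$ in $P$.

{\it Clocks.} For each residue $e$ modulo $D$, take two NOR gates satisfying $C_e(t)=1-\bar C_e(t-D)$ and $\bar C_e(t)=1-C_e(t)$, with $C_e(t)=1$ exactly when $t\equiv e$. By reading them with delay $1$, any neuron can receive any nonnegative inhibition $h(e)$ that depends on the position $e$ of the frame in its block.

{\it Gates.} Realize the controller by NOR gates with two inputs, as in Lemma \ref{l:nor}, but with the old state read at delay $D$. If the two inputs of a gate carry their bits with pattern $P$ and have current values $y',y''$, give the gate the potential
\[
1-\tfrac23(y'+y'')-h(e),
\]
where $h(e)=\frac23,\ 0,\ 2$ according as $P[e]=1,\ -1,\ 0$. The gate computes NOR in the first case, NAND in the second, and $0$ in the third. By De Morgan's law, it carries the NOR of the two bits with pattern $P$. Its potential has absolute value at least $1/3$. For the two output gates $1-\chi_3$ and $\chi_4$, which feed no other gate, use the coefficients of $P_3$ and $P_4$ to define $h$. This works because these polynomials consist of terms of $P$.

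{\it Neuron $5$.} This neuron must repeat, with pattern $P$, the bit $v$ that it takes in frame $0$ of the block. Since $P(0)=1$, we can define
\[
\gamma(Z)=\sum_{l=1}^{38}\gamma_lZ^l\equiv K\bigl(1-1/P(Z)\bigr)\pmod{Z^{39}},
\]
with a rational $K\in(0,1/2]$ so small that $\sum|\gamma_l|\le1/2$. Add NOR gates $y_6=1-y_5$ and $y_7=1-y_6$, and put $k_{56}(l)=\max(\gamma_l,0)$ and $k_{57}(l)=\max(-\gamma_l,0)$. These weights give an inhibition of at most $1/2$. Up to a constant, they contribute $\sum_l\gamma_ly_5(t-l)$ to the potential.

Neuron $5$ is zero in the last $38$ frames of every block. In frame $e\le38$, this contribution is therefore a constant depending on $e$, plus $v$ times the coefficient of $Z^e$ in $\gamma P$. That coefficient is $0$ for $e=0$, and $KP[e]$ for $1\le e\le38$. For $e\ge1$ with $P[e]\ne0$, choose $h(e)$ so that the potential is $K(v-\frac12)P[e]$. For the other $e\ge1$, take $h(e)=2$. Choose $h(0)$ so that the potential is $\omega$. All these numbers $h(e)$ are nonnegative, which proves (b).

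In blocks $0,\dots,s_0$, let neuron $5$ and the gates of the controller carry $0$, with two exceptions. The output gates carry $1-\chi_3$ and $\chi_4$, and the state gates in block $s_0$ carry the state reached after the first move. In later blocks, let them carry their values in the intended run. This gives (a). Between two pushes, and after the automaton has stopped, the controller reads $v=0$ and changes only its count modulo $6$. This gives (c).\fin

\pf{Theorem \ref{th:real}}
(a) Let $f_j$ be the weights (\ref{eq:w}) of the network of Lemma \ref{l:neutral}. Put $b=\varphi^{-1/(12Q)}$, so that $b^{QD}=\beta$, and take
\[
w_j=f_j+\sum_{\alpha=1,3,4}c_\alpha b^{\alpha j}.
\]
Let $x$ be the shuffle of the array $y$ of an intended run. We shall choose $c_\alpha$ and $\omega$ so that $x$ satisfies (\ref{eq:main}) after block $s_0$.

Put $Z_\alpha=b^{-\alpha Q}=\varphi^{\alpha/12}$. On the positive axis, $g$ is positive below $\varphi$, zero at $\varphi$ and negative above. Hence $P$ vanishes at $Z_1,Z_3,Z_4$, and
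\[
P_3(Z_1)=P_3(Z_4)=0,\quad P_3(Z_3)<0,\qquad P_4(Z_1)=P_4(Z_3)=0,\quad P_4(Z_4)>0.
\]
By Lemma \ref{l:neutral}(a), there are positive algebraic constants $X_\alpha$, $Y_3$ and $Y_4$ such that, in every block $s$,
\[
\sum_rb^{\alpha(p_5-p_r)}\sum_{e=0}^{D-1}y_r(Ds+e)Z_\alpha^e=X_\alpha+Y_\alpha\chi_\alpha(s),
\]
where the last term is absent for $\alpha=1$. Call $n=QD\tau+p_5$ a {\it reading time}. The only spikes of block $\tau$ before it are four markers. Summing over the earlier blocks gives
\[
\sum_{j=1}^nb^{\alpha j}x(n-j)=\Gamma_\alpha-X'_\alpha\beta^{\alpha\tau}+Y_\alpha\sum_{s<\tau}\chi_\alpha(s)\beta^{\alpha(\tau-s)},
\]
where $X'_\alpha=X_\alpha\beta^\alpha/(1-\beta^\alpha)$ and $\Gamma_\alpha=X'_\alpha+\sum_{i=1}^4b^{\alpha(p_5-p_i)}$. Choose
\[
c_1=\frac{\kappa}{X'_1},\qquad c_3=\frac{\kappa}{2Y_3},\qquad c_4=\frac{\kappa}{2Y_4},\qquad\omega=\sum_\alpha c_\alpha\Gamma_\alpha,
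\]
with a rational $\kappa>0$ so small that $\omega\le1/2$ and $\sum_j(w_j-f_j)<K/8$.

After block $s_0$, at every time other than a reading time, Lemmas \ref{l:shuffle} and \ref{l:neutral}(b) show that the potential has the required sign and absolute value at least $3K/8$. At a reading time, the potential is
\[
\kappa E(\tau)+c_3X'_3\beta^{3\tau}+c_4X'_4\beta^{4\tau}.
\]
Since $\Lambda\ge\beta^\tau$, the last two terms add up to at most $\kappa\Lambda/8$ once $s_0$ exceeds a constant. We ensure this by fixing $m_3$ large. By Lemma \ref{l:E}, the potential then has the required sign and absolute value at least $\kappa\Lambda/8$.

So blocks $0,\dots,s_0$, taken as initial word, generate $x$. If the automaton stops, $x$ is eventually periodic by Lemma \ref{l:neutral}(c). Otherwise $v$ has infinitely many ones with unbounded gaps, and $x$ is not eventually periodic. Lemmas \ref{l:minsky} and \ref{l:mult} give the undecidability.

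(b) We replace the finitely supported part $f$ by fast exponentials. The error must vanish on the periodic activity between two pushes, since the potentials at reading times are exponentially small.

Let $F(Z)=\sum_jf_jZ^j$, and let $L\ge\deg F$ be a multiple of $6QD$. For a small rational $\zeta>0$, put $\Delta(Z)=\prod_{i=1}^L(1-i\zeta Z)$. Write $F\Delta=G_0+Z^LG_1$, where $G_0$ and $G_1$ contain only the monomials $Z,\dots,Z^L$. Define
\[
\sum_{j\ge1}\tilde f_jZ^j=\frac{G_0+G_1}{\Delta}=F+(1-Z^L)\frac{G_1}{\Delta}.
\]
The numerator $G_0+G_1$ has degree at most $L$, and $\Delta$ has simple roots. Partial fractions therefore give $\tilde f_j=\sum_{i=1}^Le_i(i\zeta)^j$ for all $j\ge1$, with real algebraic $e_i$. So the weights $\tilde w_j=w_j-f_j+\tilde f_j$ have the form (b).

Write $G_1/\Delta=\sum_{j\ge1}u_jZ^j$. As $\zeta\to0$, we have $G_1\to0$ and $\Delta\to1$ uniformly on the disc $|Z|\le b^{-4}$. By Cauchy's estimate, $|u_j|\le\eta\,b^{4j}$, where $\eta\to0$ as $\zeta\to0$. For small $\zeta$ it follows that $|\tilde f_j-f_j|<c_1b^j$, so that $\tilde w_j>0$, and that $\sum_j|\tilde f_j-f_j|<K/8$. Only the reading times remain to be checked.

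With $x=0$ at negative times, the potential at time $n$ changes by
\[
-\sum_{j\ge1}u_j\bigl(x(n-j)-x(n-j-L)\bigr).
\]
Let $n$ be the reading time of a block $\tau>s_0$, and let $s$ be the block of the last push before $\tau$. By Lemma \ref{l:neutral}(c), $x$ is $L$-periodic on $[QD(s+1),n)$. So only the terms with $j>QD(\tau-s-1)-L$ can be nonzero, and the change has absolute value at most
\[
\frac{\eta\,b^{-4(QD+L)}}{1-b^4}\,\beta^{4(\tau-s)}.
\]
Since $\beta^{4(\tau-s)}\le\Lambda$, this is less than $\kappa\Lambda/8$ for a fixed small $\zeta$ that does not depend on the run. No potential changes sign, so the same initial words generate the same sequences as in (a).\fin

\end{document}
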